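# Persuasion and Accuracy: A Short Proof of the Paradox of Interpretable AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Luo, and Zhang (2024) show, in a two-feature model, that concealing an AI's reasons can make its advice more persuasive and can raise the accuracy of a decision-maker who cares about her reputation. We give a short, self-contained proof of both results in their model. Both follow from one table of four events. Comparing two rows yields the averaging and attribution effects together, with no differentiation. Comparing another pair of rows yields the accuracy result and its exact cutoff. Under their career-concern assumptions, and provided the AI sometimes detects a feature, concealment raises accuracy whenever the AI comprehends better than the average decision-maker.

## 1. Introduction

> *Worldly wisdom teaches that it is better for reputation to fail conventionally than to succeed unconventionally.*
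>
> – John Maynard Keynes, *1936*

An expert who can inspect an AI's reasons knows more than one who sees only its verdict. If accuracy is her sole aim, this knowledge cannot hurt her. But experts are also judged by how they respond to advice, and a visible reason can make it embarrassing to give way.

Li, Li, Luo, and Zhang (2024), hereafter LLLZ, model this tension. A decision-maker (DM) and an AI may disagree because one missed a feature (*attention*) or because they consider different features relevant (*comprehension*). The main result of LLLZ has two parts. Their Proposition 1 says that hiding the source of a disagreement widens the range of DMs who always accept a positive recommendation. Their Proposition 3 says that, under conditions on skills recalled in Section 4, hiding it also raises the accuracy of career-concerned DMs when highly skilled DMs are rare enough.

We prove both parts from the primitives. The argument rests on three observations.

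First, any event on which a positive feature has been seen is summarized by three likelihoods, each an elementary product. The main results need only four such events, which we collect in one table.

Second, the two persuasion thresholds are roots of expressions that differ in a single term. Subtracting the expressions writes the gap between the roots as a product whose sign and monotonicity can be read off. LLLZ obtain the sign from a decomposition of posteriors, and the monotonicity by differentiating both thresholds and bounding the derivatives. One identity replaces both arguments.

Third, career-concerned DMs of both types use one decision rule, so the population acts as a single DM of average skill. The rules under the two AI designs differ on exactly two rows of the table. The original proof invokes two results on the opposite direction of disagreement, expands the low type's gains and losses, and bounds the high type's loss. We need one subtraction, which also gives the exact cutoff on the share of highly skilled DMs.

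**Related literature.** This paper draws on three lines of work. First, and closest, is LLLZ, whose proof is the only earlier one we know. The model, the two results, the threshold formulas, and the imitation argument are theirs. They also identify the two events on which the designs differ, and their expression for the low type's gain is our formula (6) at the low type's skill. Our contribution is the organization around one table, the gap identity (4), and the reduction to an average DM. No result of LLLZ is used in our proofs, and we do not revisit their extensions.

Second, the distortion comes from career concerns (Holmström 1999). Scharfstein and Stein (1990) show that such concerns produce imitation, and Prat (2005) shows that they can make transparency harmful. Weitzner (2024) derives algorithm aversion from reputational motives. The equilibrium selection used by LLLZ follows Li (2025).

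Third, pooling strong evidence with weak evidence to win a receiver's assent is a central idea of Bayesian persuasion (Kamenica and Gentzkow 2011). Guo and Spiess (2026) study the related question of which features an algorithm should highlight. Our bookkeeping by signed probabilities is standard in binary classification (Devroye et al. 1996, Chapter 2), and LLLZ use it in their accuracy calculations.

## 2. Model

The model is that of LLLZ. We write $p,q,\pi,\rho$ for their $p^{\mathsf{DM}},p^{\mathsf{AI}},\pi^{\mathsf{DM}},\pi^{\mathsf{AI}}$.

### 2.1. State, Features, and Critical Dimension

Nature independently draws a state $Z\in\{0,1\}$, a noise term $\varepsilon\in\{0,1\}$, and a critical dimension $C\in\{L,R\}$, with
$$\Pr(Z=1)=\gamma,\qquad \Pr(\varepsilon=1)=\lambda,\qquad \Pr(C=L)=\tfrac12 .$$
The feature in dimension $C$ is $Z$, and the feature in the other dimension is $\varepsilon$. The value $1$ is called *positive*.

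### 2.2. Attention and Comprehension

Each party $i\in\{\mathsf{DM},\mathsf{AI}\}$ has a reading $X^i(j)\in\{0,1\}$ of each dimension $j$. A negative feature is always read as $0$. A positive feature is read as $1$ with probability $\pi\in[0,1]$ by the DM and $\rho\in[0,1]$ by the AI. These are the *attention skills*.

Each party also receives a guess $C^i$ of the critical dimension, which we call that party's dimension. Given $C$, the guess is correct with probability $p\in[\frac12,1]$ for the DM and $q\in[\frac12,1]$ for the AI, whatever $(Z,\varepsilon)$ is. These are the *comprehension skills*. The six signals are independent given $(Z,\varepsilon,C)$.

### 2.3. Decision Process

Using only their own signals, the DM makes an initial decision $D$ and the AI makes a recommendation $A$. The DM then sees all the AI's signals if it is *interpretable*, and only $A$ if it is *uninterpretable*. She ends with a final decision $F$. *Accuracy* means $\Pr(F=Z)$.

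The *efficient* decision is $1$ when the posterior probability of $Z=1$ is at least $\frac12$, and $0$ otherwise. The AI always decides efficiently, and so does the DM until Section 4. All statements about decisions refer to information that has positive probability.

### 2.4. Preliminaries

Put
$$a=\frac{1-\lambda}{\lambda},\qquad g=\frac{1-\gamma}{\gamma},\qquad w=1-\pi,\qquad m=w(1-\rho).$$
A positive feature escapes the DM with probability $w$ and escapes both parties with probability $m$. We maintain the standing restrictions of LLLZ (their Assumptions 3 and 4).

**Assumption 1.** $0<\lambda\le\gamma<\frac12$, so that $a\ge g>1$. Moreover, $(a+g)p+\pi>1+a$ and $(a+g)q+\rho>1+a$.

Define the *weight* of an event $E$ by
$$W(E)=\frac{\Pr(E,Z=1)-\Pr(E,Z=0)}{\gamma\lambda}.$$
The efficient decision given $E$ is $1$ exactly when $W(E)\ge0$. Changing a decision from $0$ to $1$ on $E$ adds $\gamma\lambda W(E)$ to accuracy.

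Let $e_{zv}=\Pr(E\mid Z=z,\varepsilon=v)$. If $E$ includes a positive reading, then $e_{00}=0$, and so
$$W(E)=e_{11}+a\,e_{10}-g\,e_{01}.\tag{1}$$

Because the model is symmetric in $L$ and $R$, the name of an observer's own dimension is uninformative. We therefore describe signals only relative to that dimension.

**Lemma 1 (Initial Decisions).** $D=X^{\mathsf{DM}}(C^{\mathsf{DM}})$ *and* $A=X^{\mathsf{AI}}(C^{\mathsf{AI}})$.

Two further readings matter. Let $B=X^{\mathsf{AI}}(C^{\mathsf{DM}})$ be the AI's reading of the DM's dimension, and let $Y$ be the DM's reading of the other dimension. Put
$$x=q(1-p),\qquad y=p(1-q),\qquad s(p)=x+y=\tfrac12-2\left(p-\tfrac12\right)\left(q-\tfrac12\right).$$
These are the probabilities that only the AI guesses correctly, that only the DM does, and that the guesses differ.

**Lemma 2 (Four Events).** *For each event below, $(e_{11},e_{10},e_{01})$ equals the factor times the last three entries of its row.*

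| Event | Factor | $(1,1)$ | $(1,0)$ | $(0,1)$ |
|---|---|---|---|---|
| $E_1=\{D=0,\ A=1,\ Y=0\}$ | $\rho w$ | $w$ | $q$ | $1-q$ |
| $E_2=\{D=0,\ A=1,\ Y=1\}$ | $\rho\pi$ | $w$ | $x$ | $y$ |
| $E_3=\{D=0,\ A=1,\ B=0\}$ | $\rho$ | $m\,s(p)$ | $x$ | $y$ |
| $E_4=\{D=0,\ A=0,\ B=1\}$ | $\rho$ | $m\,s(p)$ | $wy$ | $wx$ |

Two of our thresholds have a common form. For $r\ge1$, let
$$T(r)=\frac{rq}{rq+1-q},\qquad\text{so that}\qquad rx-y=(rq+1-q)\,\bigl(T(r)-p\bigr).\tag{2}$$
The function $T$ is nondecreasing and takes values in $[q,1]$. It stays below $1$ when $q<1$.

## 3. AI Persuasion

Consider the disagreement $D=0$, $A=1$. It is an *attention difference* if $B=1$ and a *comprehension difference* if $B=0$. The AI *persuades* the DM if $F=1$. Let $K=aq+g(1-q)$, and define
$$p_I=T\!\left(\frac{a+m}{g-m}\right),\qquad \hat p=\frac{aq+w}{K},\qquad p_U=\min\{1,\hat p\}.\tag{3}$$
The numbers $p_I$ and $p_U$ are the thresholds of LLLZ.

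### 3.1. Interpretable AI

**Lemma 3 (Persuasion with Visible Reasons).** *Let the AI be interpretable, with $D=0$ and $A=1$.*

*(i) Every attention difference leads to persuasion.*

*(ii) A comprehension difference leads to persuasion exactly when $p\le p_I$.*

### 3.2. Uninterpretable AI

Without access to $B$, the DM knows only whether $E_1$ or $E_2$ has occurred. The following is Proposition 1 of LLLZ.

**Proposition 1 (Persuasion with Hidden Reasons).** *Let the AI be uninterpretable, with $D=0$ and $A=1$.*

*(i)* **Threshold:** *Every DM with $p\le p_U$ is persuaded. A DM with $p>p_U$ is persuaded exactly when $Y=0$.*

*(ii)* **Averaging effect:** *We have $p_I\le p_U$ always, and $p_I<p_U$ when $\pi<1$ and $q<1$.*

*(iii)* **Attribution effect:** *As long as $p_U<1$, the difference $p_U-p_I$ is strictly decreasing in $\pi$.*

Apart from their factors, rows $E_2$ and $E_3$ differ only in the first entry. Comparing them gives
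$$K(\hat p-p_I)=w\,\bigl[1-(1-\rho)\,s(p_I)\bigr].\tag{4}$$
To interpret the right side, suppose that both features are positive and $A=1$. Then $w$ is the probability that the DM misses the feature in her dimension. The bracket is the probability, at $p=p_I$, that the AI has seen that feature. Their product is thus the probability of an attention difference. As the DM becomes less attentive, the first factor rises and the second does not fall.

## 4. Career Concerns

### 4.1. Setup

The DM now privately knows her type, which is drawn independently of $(Z,\varepsilon,C)$. With probability $\tau\in(0,1)$ she is the high type, with $p=1$. Otherwise she is the low type, with $p=p_L<1$. The types have the same attention skill, and both satisfy Assumption 1.

An evaluator sees both decisions and every signal that the DM sees, but not the type or the state. The DM's payoff is her *reputation*, the evaluator's posterior probability of the high type. As in LLLZ, an *equilibrium* is a perfect Bayesian equilibrium in which the high type decides efficiently and off-path departures from her behavior are ascribed to the low type.

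**Assumption 2.** $\rho>0$, $q<1$, and $p_U=1$.

**Remark 1.** LLLZ assume $0<\pi<1$, $p_U=1$, and $\tilde p_I<p_L<q$, where
$$\tilde p_I=\frac{(g-m)q}{(g-m)q+(a+m)(1-q)}.$$
These conditions imply $q<1$, because $\tilde p_I=1$ at $q=1$. We make no other use of the lower bound on $p_L$. The condition $\rho>0$ is tacit in their proof and is necessary: if $\rho=0$, then $F=D$ under both designs, and there is no strict gain.

### 4.2. Analysis and Results

**Lemma 4 (One Rule for Both Types).** *Under Assumptions 1 and 2, each design has an equilibrium. In every equilibrium, both types choose $D=X^{\mathsf{DM}}(C^{\mathsf{DM}})$ and*
$$F=\begin{cases}F_I:=\max\{D,B\}&\text{if the AI is interpretable,}\\ F_U:=\max\{D,A\}&\text{if the AI is uninterpretable.}\end{cases}\tag{5}$$

Under either design, the DM supplements her own reading with one reading of the AI. With an interpretable AI, her guess determines which reading is used. With an uninterpretable AI, the AI's guess does. The comparison therefore turns on who guesses better. Let $\bar p=\tau+(1-\tau)p_L$ be the average comprehension skill, and put
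$$p^\dagger=T\!\left(\frac{a+gw}{g+aw}\right).$$

**Proposition 2 (Accuracy with Hidden Reasons).** *Under Assumptions 1 and 2, the equilibrium accuracy gain from uninterpretability is*
$$\Pr(F_U=Z)-\Pr(F_I=Z)=\gamma\lambda\rho\,\bigl[(a+gw)\,q(1-\bar p)-(g+aw)\,\bar p(1-q)\bigr].\tag{6}$$
*It is positive exactly when $\bar p<p^\dagger$, and $q\le p^\dagger<1$. In particular, if $p_L<q$, then*
$$\bar\tau=\frac{p^\dagger-p_L}{1-p_L}$$
*lies in $(0,1)$, and the uninterpretable AI yields strictly higher accuracy if and only if $\tau<\bar\tau$.*

By Remark 1, this contains Proposition 3 of LLLZ. Their proof gives the sufficient cutoff $\Delta/(1+\Delta)$, where $\Delta$ is the value of (6) at $\bar p=p_L$. The exact cutoff can be much larger. For example, the values $\gamma=\lambda=\frac14$, $\pi=\rho=\frac12$, $q=0.9$, and $p_L=0.89$ satisfy all their assumptions. Here $\Delta/(1+\Delta)\approx0.0014$, whereas $\bar\tau=1/11$.

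## 5. Conclusion

Each half of the paradox compares two rows of one table. Rows $E_2$ and $E_3$ differ, up to their factors, only when both features are positive, and this difference separates the persuasion thresholds. Rows $E_3$ and $E_4$ differ only when exactly one feature is positive, and this difference is the accuracy gain. Under our career-concern assumptions, hiding the AI's reasons lets the AI choose which of its readings is used. This helps whenever the AI chooses better than the average DM.

## Appendix. Proofs

### Proof of Lemma 1

Consider the DM. Two positive readings prove that $Z=1$. Two negative readings have likelihood ratio $w\le1$ in favor of $Z=1$, so the posterior is at most $\gamma<\frac12$.

A single positive reading in her own dimension has likelihoods $\pi\,(w,\,p,\,1-p)$. By (1), its weight is $\pi[w+ap-g(1-p)]$, which is nonnegative since $a\ge g$ and $p\ge\frac12$. For a single positive reading in the other dimension, replace $p$ by $1-p$. The bracket becomes $1+a-\pi-(a+g)p$, which is negative by Assumption 1.

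The same argument applies to the AI, with $(q,\rho)$ in place of $(p,\pi)$. ∎

### Proof of Lemma 2

If both features are positive, the four readings are independent of one another and of the guesses. Hence $E_1$ and $E_2$ have probabilities $\rho w^2$ and $\rho\pi w$. Each of $E_3$ and $E_4$ requires different guesses, a miss by both parties on specified readings, and a detection on the AI's remaining reading. This has probability $s(p)\,m\,\rho$.

If only the critical feature is positive, all four events require the AI to detect it, which has probability $\rho$. The remaining requirements are as follows.

- $E_1$: the AI guesses correctly, and the DM misses the feature. This has probability $qw$.
- $E_2$: only the AI guesses correctly, and the DM detects the feature. This has probability $x\pi$.
- $E_3$: only the AI guesses correctly. This has probability $x$.
- $E_4$: only the DM guesses correctly, and she misses the feature. This has probability $yw$.

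If only the noise is positive, correct and incorrect guesses trade roles. This replaces $q$ by $1-q$ and exchanges $x$ with $y$. ∎

### Proof of Lemma 3

(i) Since $B=1$, the feature in the DM's dimension is positive. If either party has a positive reading in the other dimension, then $Z=1$. Otherwise $A=1$ forces the guesses to coincide. The DM's information then has $e_{10}=\rho w\,pq\ge\rho w(1-p)(1-q)=e_{01}$, so its weight is nonnegative by (1).

(ii) The event $E_3$ determines the AI's signals and proves that the feature outside the DM's dimension is positive. The only remaining signal, $Y$, is a reading of this known feature and adds no information. So the DM is persuaded exactly when
$$W(E_3)=\rho\,[(a+m)x-(g-m)y]\ge0 .$$
By (2), this is equivalent to $p\le p_I$. ∎

### Proof of Proposition 1

Since $ax-gy=aq-Kp$, Lemma 2 and (1) give
$$W(E_1)=\rho w\,[w+aq-g(1-q)]\ge0,\qquad W(E_2)=\rho\pi K(\hat p-p).$$
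This proves (i).

The bracket in $W(E_3)$ equals $m\,s(p)+aq-Kp$ and vanishes at $p=p_I$. Thus $Kp_I=aq+m\,s(p_I)$. Subtracting this from $K\hat p=aq+w$ gives (4).

Because $p_I\ge q\ge\frac12$, we have $s(p_I)\le\frac12$, so the bracket in (4) is positive. Hence $\hat p\ge p_I$, strictly if $w>0$. Also $1\ge p_I$, strictly if $q<1$. This proves (ii).

As $w$ increases, $m$ and therefore $p_I$ weakly increase, by (3). Since $s$ is nonincreasing, the positive bracket in (4) weakly increases. The right side of (4) thus increases strictly, while $K$ is unchanged. Since $p_U=\hat p$ whenever $p_U<1$, this proves (iii). ∎

### Proof of Lemma 4

*High type.* Lemma 1 gives her initial decision. For her, $D$ and $B$ are readings of $Z$, so seeing either equal $1$ proves that $Z=1$. With an uninterpretable AI, she also chooses $F=1$ after $D=0$ and $A=1$, by Proposition 1(i) and $p_U=1$.

It remains to check the cases in which (5) prescribes $0$. Given $(Z,\varepsilon)$, the events $\{D=B=0\}$ and $\{D=A=0\}$ have probabilities
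$$(1-\pi Z)(1-\rho Z)\qquad\text{and}\qquad(1-\pi Z)\bigl(1-\rho qZ-\rho(1-q)\varepsilon\bigr).$$
Both are nonincreasing in $Z$. Given $(Z,\varepsilon)$, her other signals under the corresponding design are independent of the event, and their law does not involve $Z$. Averaging over $\varepsilon$, her likelihood ratio is at most $1$. Her posterior is therefore at most $\gamma<\frac12$, and she chooses $F=0$.

*Imitation.* Every signal profile possible for the low type is possible for the high type. To see this, keep the features and signals fixed and set $C=C^{\mathsf{DM}}$. The resulting outcome has positive probability for the high type because $\gamma,\lambda,q\in(0,1)$.

By Bayes' rule, making the high type's two decisions thus earns a positive reputation at every profile, whatever the low type's strategy. Any departure earns zero, by Bayes' rule on the path and by convention off it. Both types therefore strictly prefer the high type's rule. This proves existence of an equilibrium and uniqueness of equilibrium play. ∎

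### Proof of Proposition 2

By Lemma 4, decisions depend on the signals and not otherwise on the type. The types differ only in the probability that $C^{\mathsf{DM}}$ is correct. Averaging over types therefore gives the joint law of signals and state for a single DM with $p=\bar p$.

By (5), passing from $F_I$ to $F_U$ changes the decision from $0$ to $1$ on $E_3$, from $1$ to $0$ on $E_4$, and nowhere else. The first entries of these two rows cancel, so the gain is
$$\gamma\lambda\,[W(E_3)-W(E_4)]=\gamma\lambda\rho\,[(a+gw)x-(g+aw)y],$$
evaluated at $p=\bar p$. This is (6).

Finally, $(a+gw)-(g+aw)=(a-g)\pi\ge0$, so (2) applies with $r=(a+gw)/(g+aw)\ge1$. It shows that $q\le p^\dagger<1$ and that the gain is positive exactly when $\bar p<p^\dagger$. The last inequality rearranges to $\tau<\bar\tau$. If $p_L<q$, then $p_L<p^\dagger<1$, so $\bar\tau\in(0,1)$. ∎
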